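# Beyond the small-ball rate in robust functional regression: almost everywhere rates for Brownian and fractional Brownian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider robust regression on a random curve, with a bounded monotone score whose conditional mean is Hölder of order $b\le1$ in the uniform norm and has a uniformly nondegenerate zero. For fractional Brownian curves of Hurst index $H$, the known almost complete rate of the kernel M-estimator is $(\log n)^{-Hb}$. Suppose that the law of the curve has an unknown $L^q$ density, $q>1$, with respect to a known fractional Brownian law. We construct a theoretical estimator whose almost complete rate, at almost every curve, is
$$\big(\log\log\log n/(\log n)^{1+H}\big)^b.$$
For $b<1$ this rate is optimal, including the triple logarithm. For every $b\le1$ the minimax integrated error, with loss truncated at 1, has exact order $(\log n)^{-(1+H)b}$. The results follow from theorems on Gaussian series in Banach spaces.

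## 1 Introduction

Azzedine, Laksaci and Ould-Saïd (2008) studied kernel M-estimation of a conditional location parameter $\theta_x$ when the regressor is a curve. Under a Hölder condition of order $b$, their main theorem bounds the error by

$$O(h^b)+O\Big(\sqrt{\frac{\log n}{n\phi_x(h)}}\Big)\quad\text{almost completely (a.co.)},\tag{1}$$

where $\phi_x(h)$ is the probability of the ball with centre $x$ and radius $h$. Here $U_n=O(u_n)$ a.co. means that $\sum_n\mathbb P(|U_n|>Cu_n)<\infty$ for some $C$. Their infinite-dimensional applications concern the uniform norm. There (1) gives $(\log n)^{-b/2}$ for laws absolutely continuous with respect to Wiener measure, and $(\log n)^{-Hb}$ for fractional Brownian motion of Hurst index $H$.

Later work on this estimator keeps the same balance between $h$ and $n\phi_x(h)$ (see Crambes *et al.* (2008) for moments, Attouch *et al.* (2009) for asymptotic normality, and Boente and Vahnovan (2015) for unknown scale). Logarithmic rates of this type are optimal in several senses: at a prescribed point (Mas (2012)), among kernel estimators (Chowdhury and Chaudhuri (2020)), and over designs restricted by an entropy condition (Meister (2016)).

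The closest earlier results come from operator learning. Adcock *et al.* (2024) showed that Lipschitz maps on a Hilbert space belong to weighted Gaussian Sobolev spaces. Liu (2026) obtained sharp rates for the integrated error under product measures, using Hermite expansions in the Gaussian case. As Section 4 explains, the quadratic estimate behind that approach loses a power when the Hilbert norm is replaced by the uniform norm. To our knowledge the optimal rate in the uniform norm was unknown, even for mean regression.

We show that, in the examples above, the exponent $Hb$ can be raised to $(1+H)b$ at almost every curve. For Brownian motion the exponent is tripled. The estimator is not a kernel estimator, and it uses a known Gaussian reference law, with respect to which the design must have an $L^q$ density. The Hölder and identifiability conditions are imposed on the whole space. We also prove lower bounds, which match for the integrated error when $b\le1$ and for the almost complete rate when $b<1$.

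Section 2 defines the estimator. Section 3 gives the hypotheses and the theorems, and reduces their proofs to lemmas. Comments follow in Section 4, and Section 5 checks the hypotheses for fractional Brownian motion. The lemmas are proved in the Appendix.

## 2 The model

Let $(\mathcal F,\|\cdot\|)$ be a separable Banach space, and let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathcal F\times\mathbb R$. The law of $X$ is $P_X$. Given a jointly Borel score $\psi_x(t)$ and a version of the conditional law of $Y$, the parameter $\theta_x$ is the zero in $t$ of
$$\Psi(t,x)=\mathbb E\,[\psi_x(Y-t)\mid X=x].$$

The reference measure $\gamma$ is the law of an almost surely convergent series
$$Z=\sum_{j\ge1}\xi_je_j,$$
where the $e_j\in\mathcal F$ are known and the $\xi_j$ are independent $N(0,1)$. Put $\ell(y)=\min(|y|,1)$ and, for $r\ge1$, define the pseudo-metric
$$\rho_r(f,g)=\Big(\int\ell(f-g)^r\,dP_X\Big)^{1/r}.$$

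The estimator is built in three steps.

*Candidates.* Lemma 3.2 below attaches to $\gamma$ and to each integer $N\ge1$ a finite set $\mathcal N_N$ of Lipschitz functions. Put
$$\mathcal G_N=\{2^sg:\ g\in\mathcal N_N,\ s=0,\dots,N\}.$$
By that lemma we can fix $A\ge1$ such that $\log|\mathcal G_N|\le e^{AN}$ for all $N$.

*Selection.* Let $\mathbb P_k$ denote the average over a sample of size $k$, and let $\eta=k^{-1/4}$. For $g,g'\in\mathcal G_N$ put $K_{g,g'}=\operatorname{sign}(g'-g)\,\ell(g'-g)^{r-1}$, with $\operatorname{sign}0=0$. Let $\widehat g$ be the first minimizer over $\mathcal G_N$, in a fixed order, of

$$\Delta(g)=\max_{g'\in\mathcal G_N}\frac{\big|\mathbb P_k\big[K_{g,g'}(X)\,\psi_X(Y-g(X))\big]\big|}{\big(\mathbb P_k\big[\ell(g'(X)-g(X))^r\big]+2\eta\big)^{1-1/r}}.\tag{2}$$

This is an estimating-equation form of the minimum distance method of Yatracos (1985).

*Median.* Put $k_m=\lceil\exp(4A2^m)\rceil$ and, for large $n$, let $m=m(n)$ be the largest integer with $k_m^2\le n$. Take $B=\lfloor\sqrt n\rfloor$ disjoint blocks of size $k_m$. Apply (2) to each block with $N=2^m$, obtaining $\widehat g_1,\dots,\widehat g_B$. As in Nemirovsky and Yudin (1983), we combine them by a median (the lower one if $B$ is even):
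$$\widehat\theta^{(r)}_x=\operatorname{median}\big(\widehat g_1(x),\dots,\widehat g_B(x)\big).$$
We write $\widehat\theta_x$ for the choice $r=r_m:=1+\log m$. The construction uses neither $P_X$ nor the smoothness of $\Psi$.

## 3 Main results

We use the following hypotheses. The last one is needed only for the lower bounds.

**(H1)** There are $a>0$ and $C_0$ such that, for all $D=1,2,4,\dots$ and all $|\sigma_j|\le1$,
$$\Big\|\sum_{D\le j<2D}\sigma_je_j\Big\|\le C_0D^{-a}.$$

**(H2)** There are $b\in(0,1]$ and $C_1>0$ such that $|\Psi(t,x_1)-\Psi(t,x_2)|\le C_1\|x_1-x_2\|^b$ for all $t\in\mathbb R$ and $x_1,x_2\in\mathcal F$.

**(H3)** Each $\psi_x$ is nondecreasing with $|\psi_x|\le1$, and there are $C_2,C_3>0$ such that, for all $t$ and $x$,
$$C_2\,\ell(t-\theta_x)\le|\Psi(t,x)|\le C_3\,\ell(t-\theta_x).$$

**(H4)** $P_X$ has a density $p$ with respect to $\gamma$, and $\|p\|_{L^q(\gamma)}\le C_4$ for some $q>1$.

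**(H5)** There are continuous linear forms $\zeta_j$ on $\mathcal F$, independent $N(0,1)$ under $\gamma$, such that $\sum_{D\le j<2D}\zeta_j(x)^2\le C_5D^{1+2a}\|x\|^2$ for all $x$ and all $D=1,2,4,\dots$

Section 5 shows that fractional Brownian motion in the uniform norm satisfies (H1) and (H5) with $a=H$. Put
$$R_n=\Big(\frac{\log\log\log n}{(\log n)^{1+a}}\Big)^b.$$

**Theorem 1** *Assume (H1)–(H4).*

*(i) For $P_X$-almost every $x$,*
$$\widehat\theta_x-\theta_x=O(R_n)\quad a.co.\tag{3}$$

*(ii) For each fixed $r\ge1$ and all $n\ge n_0$,*
$$\big(\mathbb E\,\ell(\widehat\theta^{(r)}_X-\theta_X)^r\big)^{1/r}\le C(\log n)^{-(1+a)b}.$$
*The constants $C$ and $n_0$ depend only on $r$, the series $Z$, the constants in the hypotheses, and a bound on $|\theta_0|$.*

**Proof.** Below, $C$ and $c$ are positive constants that may change from line to line. In the lemmas they do not depend on $N$, $k$ or $r$. Put
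$$\delta_N=N^{-1-a},\qquad w(s)=\min(s^{2a},s^{a/2}).$$
For a Lipschitz function $v$ on $\mathcal F$, let $\partial_jv$ be its derivative along $e_j$, which exists almost surely at $Z$, and set
$$\Gamma_N(v)=\frac{10}{N}\sum_{j\ge1}w(j/N)\,|\partial_jv(Z)|.$$
The proof rests on four lemmas.

**Lemma 3.1** *Under (H1), there is $A_1\ge1$ with the following property. For each $N$ there is a space $V_N$ of square integrable functions of $(\xi_j)$, of dimension at most $e^{A_1N}$, such that*

*(a) $\operatorname{dist}_{L^2}(u(Z),V_N)^2\le\mathbb E\,\Gamma_N(u)$ for every Lipschitz $u:\mathcal F\to[0,1]$;*

*(b) $\Gamma_N(v)\le A_1\operatorname{Lip}(v)\,\delta_N$ almost surely, for every Lipschitz $v$.*

**Lemma 3.2** *Assume (H1), and let $\mathcal L_N$ be the set of 1-Lipschitz functions from $\mathcal F$ to $[-N,N]$. There is a finite set $\mathcal N_N\subset\mathcal L_N$, with $\log|\mathcal N_N|\le e^{CN}$, such that each $f\in\mathcal L_N$ has some $g\in\mathcal N_N$ satisfying*
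$$\gamma\big(|f-g|>128A_1\,i\,\delta_N\big)\le3\cdot2^{-i},\qquad i=0,1,2,\dots$$
*In particular, $\|f-g\|_{L^s(\gamma)}\le Cs\,\delta_N$ for all $s\ge1$.*

**Lemma 3.3** *Under (H1)–(H4), for all large $N$ and all $1\le r\le N$,*
$$\min_{g\in\mathcal G_N}\rho_r(g,\theta)\le C(r\delta_N)^b.$$

**Lemma 3.4** *Under (H3), if $\log|\mathcal G_N|\le k^{1/4}$, the minimizer of (2) satisfies, for all $r\ge1$,*
$$\big(\mathbb E\,\rho_r(\widehat g,\theta)^r\big)^{1/r}\le C\Big(\min_{g\in\mathcal G_N}\rho_r(g,\theta)+\eta^{1/r}\Big).$$

Take $N=2^m$ and $k=k_m$, so that $\eta\le e^{-N}$. Put
$$S_{m,r}(x)=\big(\mathbb E\,\ell(\widehat g_1(x)-\theta_x)^r\big)^{1/r}.$$
This function depends on $n$ only through $m$. For large $m$ and $r\le\sqrt N$, Lemmas 3.3 and 3.4 and Fubini's theorem give

$$\|S_{m,r}\|_{L^r(P_X)}\le C^*(r\delta_{2^m})^b.\tag{4}$$

At least half of the values $\widehat g_i(x)$ are as far from $\theta_x$ as their median is. Hence $\mathbb E\,\ell(\widehat\theta^{(r)}_x-\theta_x)^r\le2S_{m,r}(x)^r$. Since $2^{m(n)}\asymp\log n$, (ii) follows from (4).

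For (i), put $t_m=e^2C^*(r_m\delta_{2^m})^b$. By (4) and Markov's inequality,
$$P_X(S_{m,r_m}>t_m)\le e^{-2r_m}\le m^{-2}.$$
So for $P_X$-almost every $x$ and all large $m$ we have $S_{m,r_m}(x)\le t_m<1/4$. Then $\mathbb P(|\widehat g_1(x)-\theta_x|>4t_m)\le1/4$. The blocks are independent, so Hoeffding's inequality gives
$$\mathbb P\big(|\widehat\theta_x-\theta_x|>4t_{m(n)}\big)\le\exp(-\lfloor\sqrt n\rfloor/8)$$
for all large $n$. This is summable, and $t_{m(n)}\asymp R_n$. ∎

The bound (1) can be kept on the exceptional set.

**Corollary 3.5** *Assume (H1)–(H4), with $b$ and $C_1$ known, and let $h=h_n\to0$. There is an estimator that satisfies (3) at $P_X$-almost every $x$, and satisfies (1) at every $x$ for which $n\phi_x(h)/\log n\to\infty$.*

For the lower bounds, consider the model

$$X\sim\gamma,\qquad Y=\theta_X+\varepsilon,\qquad\theta\in\Theta_b.\tag{5}$$

Here $\varepsilon\sim N(0,1)$ is independent of $X$, and $\Theta_b$ is the set of functions with $|\theta_x|\le1$ and $|\theta_x-\theta_y|\le\|x-y\|^b$. For Huber's score or the sign score, this model satisfies (H2)–(H4) with constants independent of $\theta$ (see Comment 2).

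**Theorem 2** *Assume (H5) and let $0<b\le1$. There is $c>0$ such that every sequence of estimators $\widetilde\theta_{n,x}$ in model (5) has the following properties.*

*(i) For all large $n$,*
$$\sup_{\theta\in\Theta_b}\mathbb E\,\ell(\widetilde\theta_{n,X}-\theta_X)\ge c(\log n)^{-(1+a)b}.$$

*(ii) If $b<1$, there is a single $\theta\in\Theta_b$ for which*
$$\mathbb P\Big(\limsup_{n\to\infty}\frac{|\widetilde\theta_{n,X}-\theta_X|}{R_n}\ge c\Big)\ge\frac12.$$

Thus, for $b<1$, no estimator satisfies (3) at almost every $x$, in every model (5), with a rate $o(R_n)$.

**Proof.** We place random signs on cells that the sample is unlikely to visit. Superposing all scales to obtain a single function is a classical device (see Antos *et al.* (2000)). The cells are provided by the next lemma, a Gaussian analogue of the padded random partitions of Mendel and Naor (2007).

**Lemma 3.6** *Let $D$ be large and $1\le u\le\sqrt D$. There are finitely many nonnegative 6-Lipschitz functions $G_i$ on Euclidean $\mathbb R^D$ such that the sets $\{G_i>0\}$ are disjoint and, for $z\sim N(0,I_D)$,*
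$$\mathbb P(G_i(z)>0)\le e^{-D/72},\qquad\mathbb P\Big(\max_iG_i(z)\ge\frac{u}{4\sqrt D}\Big)\ge\frac{e^{-3u}}8.$$

Apply it with $D=2^m$ and a value $u=u_m$ chosen below. Define
$$\chi_{m,i}(x)=\min\Big\{1,\ \frac{4\sqrt D}{u_m}\,G_i\big((\zeta_j(x))_{D\le j<2D}\big)\Big\},\qquad\tau_m=u_m2^{-m(1+a)}.$$
By (H5), $\chi_{m,i}$ is $(C/\tau_m)$-Lipschitz. The sets $E_m=\{\max_i\chi_{m,i}=1\}$ are independent under $\gamma$, and $\gamma(E_m)\ge e^{-3u_m}/8$.

Let $\omega_{m,i}$ be independent uniform signs and put $f_m=c_0\tau_m^b\sum_i\omega_{m,i}\chi_{m,i}$. At most one term is nonzero at each point, so

$$|f_m(x)-f_m(y)|\le Cc_0\,\tau_m^b\min\big(1,\|x-y\|/\tau_m\big).\tag{6}$$

Suppose that $\theta$ is $f_m$ plus a function not involving the signs of level $m$. Let $n\le\exp(2^m/144)$, and let $x\in E_m$, say $\chi_{m,i}(x)=1$. With probability at least $1-1/n$, none of $X_1,\dots,X_n$ lies in $\{\chi_{m,i}>0\}$. On that event, reversing $\omega_{m,i}$ leaves the sample unchanged and moves $\theta_x$ by $2c_0\tau_m^b$. Averaging over the signs and the sample, we obtain

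$$\mathbb P\big(|\widetilde\theta_{n,x}-\theta_x|\ge c_0\tau_m^b\big)\ge\tfrac12(1-1/n).\tag{7}$$

For (i), take $u_m=1$ and $\theta=f_m$, where $m$ is the least integer with $2^m\ge144\log n$. By (6), $\theta\in\Theta_b$ if $c_0$ is small. Integrating (7) over $E_m$ proves the claim.

For (ii), take $u_m=\frac13\log m$ and $\theta=\sum_{m\ge m_0}f_m$, with $m_0$ large. Then $\tau_{m+1}\le\frac34\tau_m$. Since $b<1$, for every $d>0$,
$$\sum_{\tau_m\le d}\tau_m^b+d\sum_{\tau_m>d}\tau_m^{b-1}\le Cd^b.$$
So (6) again gives $\theta\in\Theta_b$ for small $c_0$.

As $\gamma(E_m)\ge1/(8m)$, almost every $x$ lies in infinitely many $E_m$. For such $x$, apply (7) with $n_m=\lfloor\exp(2^m/144)\rfloor$. By the reverse Fatou lemma, the events in (7) occur infinitely often with probability at least $1/2$. Moreover $\tau_m^b\asymp R_{n_m}$. Integrating in $x$ and using Fubini's theorem, we find a choice of signs for which (ii) holds. ∎

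## 4 Comments

1. *On the regressor.* Hypothesis (H4) is stronger than the absolute continuity assumed in the Wiener example of Azzedine *et al.* (2008), but the density may be unknown, unbounded and discontinuous. By Girsanov's theorem it covers every diffusion $dX_t=\mu(t,X_t)\,dt+dW_t$, $X_0=0$, with bounded measurable drift.

   In a Hilbert space with covariance eigenvalues $\lambda_j\asymp j^{-1-2a}$, the Karhunen–Loève expansion satisfies (H1) and (H5). We do not claim the integrated rate in that case as new (see Liu (2026)).

2. *On robustness.* Azzedine *et al.* (2008) ask for a bounded score whose derivative is bounded away from zero on the whole line. These two requirements are incompatible, so we use instead the two-sided condition (H3) on $\Psi$.

   For example, let $Y=\theta_X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a bounded, continuous, positive, even density $f_\varepsilon$. Let $\psi$ be odd, nondecreasing, nonconstant and bounded by 1. Then $\Psi(t,x)=\Lambda(\theta_x-t)$, where $\Lambda(0)=0$ and $\Lambda'(y)=\int f_\varepsilon(s-y)\,d\psi(s)$ is positive, continuous and bounded. So (H3) holds, and (H2) holds when $\theta$ is Hölder of order $b$. This includes the conditional median and Cauchy errors.

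3. *On the rate.* Theorem 1 does not conflict with lower bounds at a prescribed point. Those bounds fix $x$ first and then choose a model with a peak at $x$. Here the model is fixed first, and the exceptional null set depends on it.

4. *On the uniform norm.* In the Hilbert case of Comment 1, a 1-Lipschitz function satisfies $\sum_{D\le j<2D}(\partial_jf)^2\le CD^{-1-2a}$. For Brownian motion in the uniform norm the same sum can be of order $D^{-2a}$, as point evaluations show. We therefore use the sum of the *absolute values* of the derivatives, which is still $O(D^{-a})$.

   Such a sum controls the Hermite tail of a function with values in $[0,1]$. This idea comes from learning theory (Klivans *et al.* (2008); compare the geometric influences of Keller *et al.* (2012)). Lemma 3.2 applies it to thin slices of $f$. It then repeats the argument on the set where the approximation is still poor, without increasing the Lipschitz constant. This produces the exponential tails that lead to (3).

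5. *On what remains open.* The sets $\mathcal N_N$ come from a covering argument, and we give no efficient algorithm. For $b=1$ we do not know whether the triple logarithm in (3) is needed.

## 5 Brownian and fractional Brownian regressors

Let $\mathcal F=C[0,1]$ with the uniform norm, and let $\gamma$ be the law of fractional Brownian motion of index $H\in(0,1)$. We check (H1) and (H5) with $a=H$.

We use the wavelet expansion of Meyer *et al.* (1999), in the form given by Ayache and Taqqu (2003). There is a Schwartz function $F$ such that $\gamma$ is the law of the almost surely uniformly convergent series
$$\sum_{j,k\in\mathbb Z}\xi_{jk}e_{jk},\qquad e_{jk}(t)=2^{-jH}\big(F(2^jt-k)-F(-k)\big),$$
with independent standard normal $\xi_{jk}$. By the Itô–Nisio theorem, the terms may be taken in any order.

For $t\in[0,1]$, the decay of $F$ and the mean value theorem give
$$|e_{jk}(t)|\le\begin{cases}C2^{-jH}\big((1+|2^jt-k|)^{-3}+(1+|k|)^{-3}\big),&j\ge0,\\ C2^{j(1-H)}(1+|k|)^{-3},&j<0.\end{cases}$$
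For integers $J\ge0$, put
$$I_J=\Big\{(j,k):\ -\frac{JH}{1-H}\le j\le J,\ \ |k|\le2^{1+(J+j_+)/2}\Big\}.$$
These sets increase to $\mathbb Z^2$, and $|I_J|\le C2^J$.

The levels $j$ outside the stated range contribute at most $C2^{-JH}$ to $\sum|e_{jk}(t)|$. At the other levels, the omitted $k$ satisfy $|2^jt-k|\ge|k|/2$, and they contribute at most $C2^{-J}$ in total. Therefore
$$\sup_{t\in[0,1]}\sum_{(j,k)\notin I_J}|e_{jk}(t)|\le C2^{-JH}.$$
Listing first $I_0$, then $I_1\setminus I_0$, and so on, gives (H1) with $a=H$.

Next, let $(\lambda_j,\varphi_j)$ be the eigenvalues and orthonormal eigenfunctions of the covariance operator on $L^2[0,1]$. Bronski (2003) proved that $\lambda_j\sim c_Hj^{-1-2H}$ with $c_H>0$. Put $\zeta_j(x)=\lambda_j^{-1/2}\int_0^1x\varphi_j$. Bessel's inequality and $\|x\|_2\le\|x\|_\infty$ give (H5).

Under (H2)–(H4), the rates compare as follows.

| Reference law | Rate given by (1) | Theorem 1(i), almost every $x$ | Theorem 1(ii), integrated |
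|---|---|---|---|
| Brownian motion | $(\log n)^{-b/2}$ | $(\log n)^{-3b/2}(\log\log\log n)^b$ | $(\log n)^{-3b/2}$ |
| Fractional, index $H$ | $(\log n)^{-Hb}$ | $(\log n)^{-(1+H)b}(\log\log\log n)^b$ | $(\log n)^{-(1+H)b}$ |

## 6 Appendix

**Proof of Lemma 3.1**

*One variable.* Let $u:\mathbb R\to[0,1]$ be Lipschitz, with coefficients $\widehat u_k$ in the orthonormal Hermite basis. We use the rotation argument of Maurey and Pisier (see Pisier (1986)). Let $\xi,\xi'$ be independent standard normal variables and put $\xi_\vartheta=\xi\cos\vartheta+\xi'\sin\vartheta$. The derivative of $\xi_\vartheta$ in $\vartheta$ is standard normal and independent of $\xi_\vartheta$. Since $0\le u\le1$,
$$2\sum_k(1-\cos^k\vartheta)\,\widehat u_k^2=\mathbb E\big(u(\xi_\vartheta)-u(\xi)\big)^2\le\mathbb E|u(\xi_\vartheta)-u(\xi)|\le\vartheta\,\mathbb E|u'(\xi)|.$$
Take $\vartheta=K^{-1/2}$ for an integer $K\ge1$. For $k\ge K$ we have $1-\cos^k\vartheta\ge1-e^{-1/2}>1/4$, so
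$$\sum_{k\ge K}\widehat u_k^2\le2K^{-1/2}\,\mathbb E|u'(\xi)|.$$
Now $k^{1/4}\le\sum_{K=1}^kK^{-3/4}$ and $\sum_KK^{-5/4}\le5$. Hence

$$\sum_kk^{1/4}\,\widehat u_k^2\le10\,\mathbb E|u'(\xi)|.\tag{8}$$

*Proof of (a).* Expand $u(Z)=\sum_\alpha\widehat u_\alpha h_\alpha$ in the product Hermite basis, indexed by finitely supported multi-indices. Apply (8) in $\xi_j$ with the other variables fixed, and integrate. By Parseval's identity,

$$\sum_\alpha\alpha_j^{1/4}\,\widehat u_\alpha^2\le10\,\mathbb E|\partial_ju(Z)|.\tag{9}$$

Let $V_N$ be the span of the $h_\alpha$ with $\sum_jw(j/N)\alpha_j^{1/4}\le N$. Multiplying (9) by $w(j/N)/N$ and summing over $j$ proves (a).

*Dimension.* Put $\Sigma(y)=\sum_{k\ge1}e^{-yk^{1/4}}$. Since $\Sigma\circ w$ is decreasing,
$$\dim V_N\le e^N\prod_{j\ge1}\big(1+\Sigma(w(j/N))\big)\le\exp\Big(N+N\int_0^\infty\log\big(1+\Sigma(w(s))\big)\,ds\Big).$$
The integral is finite, because $\Sigma(y)\le24y^{-4}$ for all $y>0$ and $\Sigma(y)\le Ce^{-y}$ for $y\ge1$.

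*Proof of (b).* By the theorems of Rademacher and Fubini, almost surely the map $(t_1,\dots,t_J)\mapsto v(Z+\sum t_je_j)$ is differentiable at 0 for every $J$. Differentiate along $\sum_{D\le j<2D}\sigma_je_j$, with $\sigma_j=\operatorname{sign}\partial_jv(Z)$. By (H1),
$$\sum_{D\le j<2D}|\partial_jv(Z)|\le C_0\operatorname{Lip}(v)\,D^{-a}.$$
With $s_k=2^{k+1}/N$, it follows that
$$\Gamma_N(v)\le10\cdot2^aC_0\operatorname{Lip}(v)\,\delta_N\sum_{k\ge0}\min(s_k^a,s_k^{-a/2}).$$
The last sum is bounded uniformly in $N$. ∎

**Proof of Lemma 3.2**

Put $\beta=64A_1\delta_N$ and $L=\lceil2N/\beta\rceil$. We construct nested finite partitions $\Pi_0,\dots,\Pi_L$ of $\mathcal L_N$. Each cell $Q\in\Pi_i$ has a centre $g_Q\in\mathcal L_N$ such that

$$\gamma(|f-g_Q|>2i\beta)\le2^{-i}\qquad\text{for all }f\in Q.\tag{10}$$

Start with $\Pi_0=\{\mathcal L_N\}$ and centre 0. Suppose that $Q\in\Pi_i$ is given, with $i<L$.

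*Step 1: the residual.* For $f\in Q$, define
$$\bar f=\max\{f-2i\beta,\ \min(g_Q,\ f+2i\beta)\},\qquad v_f=\bar f-g_Q.$$
The function $\bar f$ is 1-Lipschitz and lies between $f$ and $g_Q$, so $\bar f\in\mathcal L_N$. Also $|\bar f-f|\le2i\beta$. The residual $v_f$ is 2-Lipschitz and bounded by $2N$, and (10) gives $\gamma(v_f\ne0)\le2^{-i}$.

*Step 2: slicing.* For integers $-L\le l<L$, put
$$u_{f,l}=\min\{1,(v_f/\beta-l)_+\}.$$
The derivative of a Lipschitz function of one variable vanishes almost everywhere on each level set. Consequently, almost surely at $Z$,
$$\sum_l|\partial_ju_{f,l}|\le\beta^{-1}|\partial_jv_f|\,\mathbb 1_{\{v_f\ne0\}}.$$
Lemma 3.1 now gives

$$\sum_l\operatorname{dist}_{L^2}(u_{f,l}(Z),V_N)^2\le\frac{2A_1\delta_N}{\beta}\,2^{-i}=2^{-i-5}=:\kappa^2.\tag{11}$$

*Step 3: splitting the cell.* The vector formed by the orthogonal projections of the $u_{f,l}(Z)$ onto $V_N$ lies in the ball of radius $\sqrt{2L}$ of the Euclidean space $V_N^{2L}$. Cover this ball by at most
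$$\big(1+2\sqrt{2L}/\kappa\big)^{2L\dim V_N}$$
balls of radius $\kappa$. Split $Q$ according to the first of these balls that contains the vector. If $f$ and $f'$ lie in the same new cell, then (11) gives
$$\int\sum_l(u_{f,l}-u_{f',l})^2\,d\gamma\le(4\kappa)^2=2^{-i-1}.$$
Wherever $|v_f-v_{f'}|>2\beta$, one term of this sum equals 1. Hence $\gamma(|\bar f-\bar{f'}|>2\beta)\le2^{-i-1}$.

Choose one $f'$ in each new cell and take $\bar{f'}$ as its centre. Since $|f-\bar f|\le2i\beta$, (10) holds at stage $i+1$.

*Step 4: conclusion.* Let $\mathcal N_N$ be the set of centres of $\Pi_L$. There are $L\le CN^{2+a}$ stages, and $\log(1/\kappa)\le CL$ at each of them. So
$$\log|\mathcal N_N|\le CL^3\dim V_N\le e^{CN}.$$
Given $f$, let $g_i$ be the centre of its cell in $\Pi_i$. Each difference $g_{i+1}-g_i$ is a residual $v_{f'}$ of stage $i$, so $\gamma(g_{i+1}\ne g_i)\le2^{-i}$. With (10), this gives
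$$\gamma(|f-g_L|>2i\beta)\le2^{-i}+\sum_{j\ge i}2^{-j}=3\cdot2^{-i},\qquad i\le L.$$
For $i>L$ the set on the left is empty. Integrating the tail gives the moment bound. ∎

**Proof of Lemma 3.3**

Put $d=\|x-y\|$. By (H3) and (H2),
$$C_2\,\ell(\theta_x-\theta_y)\le|\Psi(\theta_x,y)|=|\Psi(\theta_x,y)-\Psi(\theta_x,x)|\le C_1d^b.$$
Thus $|\theta_x-\theta_y|\le(C_1/C_2)d^b$ whenever the right side is less than 1. Subdividing the segment from $x$ to $y$ gives $|\theta_x-\theta_y|\le C(d^b+d)$ in general.

Let $\tau=r\delta_N\le1$. There is then a constant $C'\ge1$ such that
$$|\theta_x-\theta_y|\le C'(\tau^b+\tau^{b-1}d).$$
The function $f(x)=\inf_y\{\theta_y+C'\tau^{b-1}\|x-y\|\}$ is therefore $C'\tau^{b-1}$-Lipschitz, and $|f-\theta|\le C'\tau^b$.

Let $f^N$ be $f$ truncated to $[-N,N]$. Since $|f(x)|\le C(1+\|x\|)$, Fernique's theorem gives $\gamma(f^N\ne f)\le Ce^{-cN^2}$.

For large $N$ there is an integer $0\le s\le N$ with $C'\tau^{b-1}\le2^s\le2C'\tau^{b-1}$. Apply Lemma 3.2 to $2^{-s}f^N\in\mathcal L_N$, and multiply its approximant by $2^s$ to obtain $g\in\mathcal G_N$. With $q'=q/(q-1)$, Hölder's inequality and (H4) give
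$$\rho_r(g,\theta)\le C_4^{1/r}\|\ell(g-\theta)\|_{L^{rq'}(\gamma)}\le C\big(\tau^b+e^{-cN^2/(rq')}+\tau^{b-1}r\delta_N\big)\le C\tau^b.$$
The last step uses $r\le N$. ∎

**Proof of Lemma 3.4**

Formula (2) involves at most $2|\mathcal G_N|^2$ averages of variables in $[-1,1]$. By Hoeffding's inequality, all are within $\eta$ of their means, except on an event of probability at most
$$4\exp(2k^{1/4}-\sqrt k/2)\le C\eta.$$
We work outside that event. For a pair $(g,g')$ at distance $\rho=\rho_r(g,g')$, the quantity raised to the power $1-1/r$ in (2) then lies between $\rho^r+\eta$ and $\rho^r+3\eta$.

Let $g^*$ minimize $\rho_r(g,\theta)$, and call the minimum $\rho^*$. By (H3) and Hölder's inequality, the numerator for the pair $(g^*,g')$ is at most $C_3\rho^*\rho_r(g^*,g')^{r-1}+\eta$. Hence

$$\Delta(\widehat g)\le\Delta(g^*)\le C_3\rho^*+\eta^{1/r}.\tag{12}$$

Now let $\rho=\rho_r(\widehat g,g^*)$, and suppose that $\rho^r>\eta$. Put $K=K_{\widehat g,g^*}=-K_{g^*,\widehat g}$. Since $\Psi$ is nonincreasing in $t$, (H3) gives, pointwise in $x$,
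$$\begin{aligned}K\big(\Psi(\widehat g,x)-\Psi(g^*,x)\big)&=\ell(\widehat g-g^*)^{r-1}\,\big|\Psi(\widehat g,x)-\Psi(g^*,x)\big|\\&\ge C_2\,\ell(\widehat g-g^*)^r-(C_2+C_3)\,\ell(\widehat g-g^*)^{r-1}\ell(g^*-\theta).\end{aligned}$$
Integrate, and bound the left side by the numerators for the pairs $(\widehat g,g^*)$ and $(g^*,\widehat g)$. This yields
$$C_2\rho^r-(C_2+C_3)\rho^*\rho^{r-1}\le2\eta+2\Delta(g^*)(4\rho^r)^{1-1/r}\le\big(2\eta^{1/r}+8\Delta(g^*)\big)\rho^{r-1}.$$
By (12), $\rho\le C(\rho^*+\eta^{1/r})$. The same bound is immediate when $\rho^r\le\eta$.

Finally, $\rho_r(\widehat g,\theta)\le\rho+\rho^*$. Since $\rho_r\le1$, the exceptional event adds at most $C\eta$ to the $r$-th moment. ∎

**Proof of Corollary 3.5**

Let $M_x$ be the number of $i\le n$ with $\|X_i-x\|\le h$, and let $\widehat\Psi(t)$ be the average of $\psi_{X_i}(Y_i-t)$ over these indices. Put
$$s_n=C_1h^b+2\sqrt{\log n/M_x},\qquad t_-=\inf\{t:\widehat\Psi(t)\le s_n\},\qquad t_+=\sup\{t:\widehat\Psi(t)\ge-s_n\}.$$
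The estimator is the projection of $\widehat\theta_x$ onto $[t_-,t_+]\cap\mathbb R$. If $M_x=0$ or this set is empty, keep $\widehat\theta_x$.

Condition on the regressors and suppose that $M_x\ge1$. By (H2) and Hoeffding's inequality, with probability at least $1-6n^{-2}$ we have $|\widehat\Psi(t)-\Psi(t,x)|\le s_n$ at the three points $\theta_x$ and $\theta_x\pm3s_n/C_2$.

On this event $\theta_x\in[t_-,t_+]$, so the projection does not increase the error and (3) is preserved. If in addition $3s_n\le C_2$, then (H3) and monotonicity give $|t_\pm-\theta_x|\le3s_n/C_2$. Chernoff's bound $\mathbb P(M_x<n\phi_x(h)/2)\le e^{-n\phi_x(h)/8}$ now gives (1). ∎

**Proof of Lemma 3.6**

Let $M=\lceil e^D\rceil$, and define $T$ by $\bar\Phi(T)=1/M$, where $\bar\Phi$ is the standard normal tail. For large $D$ we have $\sqrt D\le T\le2\sqrt D$. Draw $\nu_1,\dots,\nu_M$ from $N(0,I_D/D)$, independently of each other and of $z$, and put
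$$G_i(z)=\Big(\nu_i\cdot z-\max\big\{T/2,\ \max_{j\ne i}\nu_j\cdot z\big\}\Big)_+.$$
The sets $\{G_i>0\}$ are disjoint.

By Gaussian concentration, $\max_i|\nu_i|\le3$ except with probability $Me^{-2D}\le2e^{-D}$. For any such vectors, each $G_i$ is 6-Lipschitz, and $\{G_i>0\}$ has Gaussian measure at most $\bar\Phi(T/6)\le e^{-D/72}$.

Now fix $z$ with $\sigma:=|z|/\sqrt D\ge1/2$. The variables $\nu_i\cdot z/\sigma$ are independent standard normal. If one exceeds $T+u/T$ and all the others are at most $T$, then
$$\max_iG_i(z)\ge\sigma u/T\ge u/(4\sqrt D).$$
The normal hazard rate at $t$ is at most $t+1/t$, hence at most $3T$ on $[T,T+u/T]$. So this event has probability
$$M\,\bar\Phi(T+u/T)\,(1-1/M)^{M-1}\ge e^{-3u-1}.$$

Since $\mathbb P(\sigma\ge1/2)\to1$, its probability over $(z,\nu_1,\dots,\nu_M)$ is at least $e^{-3u}/4$ for large $D$. Also $2e^{-D}\le e^{-3u}/8$ for large $D$, because $u\le\sqrt D$. By Fubini's theorem, some choice of the $\nu_i$ has all the required properties. ∎
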